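# A SHORT PROOF OF CONSISTENCY FOR AN ESTIMATOR OF MIXTURE COMPLEXITY, WITH A CORRECTED THRESHOLD

Claude

*Autonomous unpublished manuscript*

> James, Priebe and Marchette (2001) estimate the number of components in a normal mixture by adding components until the fit to a kernel estimate improves by no more than a threshold. Their main theorem asserts strong consistency for every threshold tending to zero. That statement is false: with bandwidth $n^{-1/5}$ and their threshold $3/n$, the complexity of every finite normal mixture is eventually overestimated, almost surely. This article gives a short elementary proof of a corrected theorem. For any density and any scalar, possibly random, bandwidth with $1/n\le h\to0$, the estimator is strongly consistent if the threshold for the $m$th component tends to zero and is at least $21m\ln n/n$. For polynomially decaying bandwidths the order $\ln n/n$ cannot be lowered. Location-dependent bandwidths are treated under a tail bound and a larger threshold.

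*Key words and phrases.* Normal mixture, order estimation, smoothed likelihood, strong consistency.

## 1. Introduction

Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density. A finite normal mixture has the form

$$f(x)=\sum_{t=1}^m\pi_t\,\phi_{\sigma_t}(x-\mu_t),$$

and its complexity is the least number of terms in such a representation. Every other density has complexity $\infty$. For a sample from a density of complexity $m_0$, James, Priebe and Marchette (2001), hereafter JPM, construct an estimator $\hat m_n$ from a bandwidth $h$ and positive thresholds $a_{n,m}$. Their Theorem 1 asserts that

$$\hat m_n\to m_0\quad\text{a.s.}$$

whenever $h\to0$, $nh/\ln n\to\infty$ and $a_{n,m}\to0$.

The theorem cannot be proved at this strength, because it is false (Theorem 2 below). The published proof argues that the gain from a superfluous component tends to zero, but consistency requires that gain to fall below the threshold. We prove that $\liminf\hat m_n\ge m_0$ for all vanishing thresholds and scalar bandwidths, which settles the case $m_0=\infty$. For finite $m_0$ we prove consistency under a lower bound of order $\ln n/n$ on the thresholds, and we weaken $nh/\ln n\to\infty$ to $nh\ge1$.

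JPM rely on a uniform convergence theorem of Nolan and Marron (1989), on Kullback–Leibler projections of the true density, and on Lemma 3 of Leroux (1992). We invoke none of these. Underestimation is excluded by one application of Fatou's lemma, and overestimation by Markov's inequality on a grid.

The ingredients have a history. Adding a component of small weight and applying Fatou's lemma is Leroux's idea; it produces the gradient inequality of Lindsay (1983). Allowing mass to escape in a compactified parameter space goes back to Kiefer and Wolfowitz (1956). Our simplification is to apply these devices directly to the fitted mixtures, with a weight that tends to zero with $n$. Union bounds for likelihood ratios over discretized models are standard [see, e.g., Barron and Cover (1991); Wong and Shen (1995)].

The closest consistency results concern the Hellinger analogues of $\hat m_n$ studied by Woo and Sriram (2006) and by Ho, Nguyen and Ritov (2020), the latter on a compact parameter set. For penalized likelihood see Keribin (2000) and Gassiat and van Handel (2013), who identify $\ln\ln n$ as the minimal penalty for location mixtures with bounded parameters. Gassiat and Naulet (2026) obtain minimax rates for separated Gaussian location mixtures and review recent work. For the JPM estimator itself we know of no other proof and no earlier correction.

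Section 2 fixes notation and Section 3 recalls the estimator. Section 4 contains the corrected theorem and its whole proof. Section 5, which that proof does not use, gives the counterexample and treats bandwidths that vary with location.

## 2. Preliminaries

Let $\mathscr F_m$ be the set of normal mixtures with at most $m$ components, with arbitrary means and arbitrary positive variances. Densities that agree almost everywhere are identified. The observations $X_1,X_2,\ldots$ are independent with density $g_0$, and $m_0=\min\{m:g_0\in\mathscr F_m\}$, where $\min\emptyset=\infty$. For $h>0$ put

$$\tilde f_h(x)=\frac1n\sum_{i=1}^n\phi_h(x-X_i),\qquad g_h=\phi_h*g_0 .$$

Convolution with $\phi_h$ adds $h^2$ to each component variance of a mixture. The letter $C$ denotes a constant that depends only on $g_0$ and may change from line to line.

Direct calculation gives

$$\phi_s(z)\le\min\Big\{\frac1s,\frac1{|z|},\frac s{z^2}\Big\},\qquad|\partial_z\phi_s(z)|\le s^{-2},\qquad|\partial_s\phi_s(z)|\le s^{-2}.\tag{1}$$

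If $m_0<\infty$, then also

$$|\ln g_h(x)|+|\partial_h\ln g_h(x)|\le C(1+x^2),\qquad0<h\le1.\tag{2}$$

Indeed, (2) holds for each component, and each of $\ln g_h$ and $\partial_h\ln g_h$ lies between the least and the greatest of the corresponding quantities for the components.

## 3. Estimation procedure

JPM fit $m$ components by minimizing the Kullback–Leibler distance $\mathrm{KL}(\tilde f_h,\phi_h*f)$ over $f\in\mathscr F_m$. This amounts to maximizing

$$\ell_n(f)=\int\tilde f_h\ln(\phi_h*f),$$

a doubly smoothed log-likelihood in the terminology of Seo and Lindsay (2013). Each $\ell_n(f)$ is finite and at most $\ln(1/h)$. The gain from one more component is

$$\Delta_{n,m}=\sup_{\mathscr F_{m+1}}\ell_n-\sup_{\mathscr F_m}\ell_n\ \ge0,$$

and the estimator is

$$\hat m_n=\min\{m:\Delta_{n,m}\le a_{n,m+1}\}.\tag{3}$$

This is equation (3) of JPM, written so that the optima need not be attained.

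Until Section 5.2, $h=h_n$ is a positive scalar that may depend on the data in any way. Our arguments treat one $m$ at a time. They therefore also allow a different bandwidth in each $\Delta_{n,m}$, as in JPM's equations (4)–(6), provided each bandwidth satisfies the stated conditions.

## 4. Main result

We first note that the usual exponential bound for likelihood ratios survives smoothing.

**Lemma 1.** *Let $h>0$ and the function $r>0$ be nonrandom, with $\ln r$ bounded and measurable. For every $\lambda$,*

$$P\Big\{n\int\tilde f_h\ln r>\lambda\Big\}\le e^{-\lambda}\Big(\int g_hr\Big)^n.$$

*Proof.* By Jensen's inequality, $\exp(n\int\tilde f_h\ln r)\le\prod_i(\phi_h*r)(X_i)$. The factors are independent with mean $\int g_hr$. Apply Markov's inequality. □

**Theorem 1.** *Let $g_0$ be any density. Suppose that $h\to0$ a.s. and that $a_{n,m}\to0$ for each $m$.*

(i) *Almost surely, $\liminf\hat m_n\ge m_0$. In particular, $\hat m_n\to\infty$ a.s. if $m_0=\infty$.*

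(ii) *Suppose also that $h\ge1/n$ eventually, a.s., and that for each $m$ we have $a_{n,m}\ge21m\ln n/n$ for all large $n$. Then $\hat m_n\to m_0$ a.s.*

*Proof.* By Lemma 3 below, each $m<m_0$ eventually violates the inequality in (3). Under the conditions of (ii), Lemma 2 shows that a finite $m_0$ eventually satisfies it. □

**Lemma 2.** *Let $m_0<\infty$ and $k=m_0+1$. Almost surely, for all large $n$,*

$$\Delta_{n,m_0}\le21k\ln n/n\qquad\text{for every }h\in[1/n,1].$$

*Proof.* Since $g_0\in\mathscr F_{m_0}$,

$$\Delta_{n,m_0}\le\sup_{f\in\mathscr F_k}\int\tilde f_h\ln\frac{\phi_h*f}{g_h}.$$

Let $n\ge k$ and $I=[-n,n]$. Outside $I$, (1) and (2) bound the logarithm above by $\ln n+C(1+x^2)\le Cx^4/n^2$. Moreover $\int x^4\tilde f_h\le8(n^{-1}\sum X_i^4+3)$. By the strong law, the complement of $I$ thus contributes at most $O(n^{-2})$ a.s., uniformly in $f$ and $h$.

On $I$ we discretize $\phi_h*f=\sum_t\pi_t\phi_{s_t}(\cdot-\mu_t)$, where $s_t\ge1/n$. Delete the terms with $s_t>n^2$ or $|\mu_t|>n^2$. By (1), their sum on $I$ is at most $2n^{-2}$. Round the remaining $\pi_t,\mu_t,s_t$ down to multiples of $n^{-4}$. This keeps $s_t\ge1/n$ and, by (1), changes the sum by at most $kn^{-3}+2n^{-2}$. Hence $\phi_h*f\le u$ on $I$, where $u$ is the rounded sum plus $5n^{-2}$.

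There are $O(n^4\cdot n^6\cdot n^6)$ choices for each rounded term. The possible functions $u$ therefore form a nonrandom set with at most $Cn^{16k}$ elements, each satisfying

$$n^{-2}\le u\le Cn,\qquad\int_Iu\le1+10/n.$$

It remains to bound

$$\Lambda(h,u)=\int_I\tilde f_h\ln(u/g_h).$$

On $I$, each of $|\partial_h\tilde f_h|$, $|\ln(u/g_h)|$ and $|\partial_h\ln g_h|$ is at most $Cn^2$, so $|\partial_h\Lambda|\le Cn^5$. At a cost of $C/n$ we may thus take $h\in[1/n,1]$ to be a multiple of $n^{-6}$. This leaves at most $Cn^{16k+6}$ pairs $(h,u)$.

For each pair apply Lemma 1 with $r=u/g_h$ on $I$ and $r=1$ elsewhere. Chebyshev's inequality gives $\int g_hr=\int_Iu+\int_{I^c}g_h\le1+C/n$, so

$$P\{\Lambda(h,u)>20k\ln n/n\}\le Cn^{-20k}.$$

As $k\ge2$, the sum over all pairs is at most $Cn^{-2}$. By the Borel–Cantelli lemma, $\Delta_{n,m_0}\le20k\ln n/n+O(1/n)$ a.s., uniformly in $h$. □

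**Lemma 3.** *If $h\to0$ a.s. and $m<m_0$, then $\liminf\Delta_{n,m}>0$ a.s.*

*Proof.* Fix a sample path on which $h\to0$ and the empirical distribution converges weakly to $g_0$. Then $\tilde f_h$ also converges weakly to $g_0$. The quantile transform gives, on an auxiliary space with expectation $E'$, variables $Y_n\sim\tilde f_h$ and $Y\sim g_0$ with $Y_n\to Y$ a.s.

Suppose that $\Delta_{n,m}\to0$ along a subsequence. Choose $f_n\in\mathscr F_m$ with $\ell_n(f_n)\ge\sup_{\mathscr F_m}\ell_n-1/n$. Pass to a further subsequence on which all weights, means and standard deviations of $f_n$ converge in $[-\infty,\infty]$. Call a component *regular* if its limiting mean is finite and its limiting standard deviation lies in $(0,\infty)$. By (1), the contribution of any other component to $\phi_h*f_n(Y_n)$ tends to zero unless $Y$ equals its limiting mean, an event of probability zero. Hence

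$$\phi_h*f_n(Y_n)\to p(Y)\quad\text{a.s.},$$

where $p$ is the weighted sum of the limits of the regular components. Here $\int p\le1$, and either $p\equiv0$ or $p>0$ everywhere.

Let $q$ be any normal density and put $\varepsilon_n=(\Delta_{n,m}+1/n)^{1/2}\to0$. The mixture $(f_n+\varepsilon_nq)/(1+\varepsilon_n)$ lies in $\mathscr F_{m+1}$, so its value of $\ell_n$ exceeds $\ell_n(f_n)$ by at most $\varepsilon_n^2$. That is,

$$E'\ln\Big(1+\varepsilon_n\frac{\phi_h*q(Y_n)}{\phi_h*f_n(Y_n)}\Big)\le\ln(1+\varepsilon_n)+\varepsilon_n^2.\tag{4}$$

Divide by $\varepsilon_n$. The integrand is then nonnegative and tends to $q(Y)/p(Y)\in(0,\infty]$, so Fatou's lemma gives

$$\int q\,\frac{g_0}p\le1.$$

In particular $p>0$. As $q$ is arbitrary, the bounded function $w=\min(g_0/p,2)$ satisfies $\phi_s*w\le1$ everywhere, for every $s>0$. Letting $s\to0$ gives $w\le1$ a.e., that is, $g_0\le p$ a.e. Since $\int p\le1=\int g_0$, we conclude that $g_0=p\in\mathscr F_m$. This contradicts $m<m_0$. □

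## 5. Complements

### 5.1. Small thresholds

A narrow component placed on an observation makes the ordinary likelihood unbounded [Kiefer and Wolfowitz (1956)]. Smoothing limits this effect, but at the largest observation enough of it remains to exceed a small threshold.

**Theorem 2.** *Let $m_0<\infty$ and $\gamma>0$, and suppose that $h\le n^{-\gamma}$ eventually, a.s. Then*

$$\liminf\ n\Delta_{n,m_0}/\ln n\ge\gamma\quad\text{a.s.}$$

*If also $a_{n,m}\to0$ for each $m$ and $\limsup na_{n,m_0+1}/\ln n<\gamma$, then almost surely $\hat m_n>m_0$ for all large $n$.*

*Proof.* Define $\sigma$ by $\ln g_0(x)\sim-x^2/(2\sigma^2)$ as $x\to\infty$. It is the largest standard deviation in any representation of $g_0$ with positive weights. Let $M_n=\max_{i\le n}X_i$. For $0<\rho<\sigma$,

$$P\{M_n\le\rho\sqrt{2\ln n}\}\le\exp\big(-n^{1-\rho^2/\sigma^2+o(1)}\big),$$

which is summable. Hence $\liminf M_n^2/(2\ln n)\ge\sigma^2$ a.s. Fix a path on which this holds, $h\le n^{-\gamma}$ eventually, and the empirical distribution converges weakly to $g_0$.

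Suppose that $n\Delta_{n,m_0}\le c\ln n$ along a subsequence, where $c<\gamma$. Then $\Delta_{n,m_0}\to0$ along it, and the construction in Lemma 3, with $m=m_0$, yields a further subsequence and fits $f_n$ whose limit is $p=g_0$. By minimality of $m_0$, every component is regular and has positive limiting weight. So for each $\tau>\sigma$ and all large $n$ in the subsequence,

$$\ln(\phi_h*f_n)(x)\le-x^2/(2\tau^2)+O(1),\quad\text{uniformly in }x.$$

Put $f_n^+=(1-1/n)f_n+n^{-1}\phi_h(\cdot-M_n)\in\mathscr F_{m_0+1}$. The quantity $n[\ell_n(f_n^+)-\ell_n(f_n)]$ is at most $n\Delta_{n,m_0}+1$. It is a sum of one term for each observation, and each term is at least $\ln(1-1/n)$. For the term belonging to $M_n$, keep only the new component instead. Since $(n-1)\ln(1-1/n)\ge-1$,

$$\begin{aligned}n\Delta_{n,m_0}+2&\ge\int\phi_h(x-M_n)\ln\frac{\phi_{\sqrt2h}(x-M_n)}{n\,(\phi_h*f_n)(x)}\,dx\\&\ge\ln\frac1{nh}+\frac{M_n^2}{2\tau^2}-O(1).\end{aligned}$$

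Dividing by $\ln n$ gives $c\ge\gamma-1+\sigma^2/\tau^2$, and letting $\tau\downarrow\sigma$ gives a contradiction. The last assertion now follows from (3) and Theorem 1(i). □

Take any finite normal mixture, $h=n^{-1/5}$ and $a_{n,m}=3/n$. All of JPM's hypotheses hold, including $\mathrm{KL}(\tilde f_h,g_h)<\infty$ by (2). Yet $\hat m_n>m_0$ eventually, a.s.

The convergence $\sup_x|\tilde f_h/g_h-1|\to0$, used in the proof of their Lemma 1, also fails in this example. For each $n$ the ratio tends to zero as $x\to\infty$, so the supremum is at least one.

### 5.2. Location-dependent bandwidths

Lemma 1 of JPM also admits a random measurable bandwidth $h(x;n)$ such that, almost surely for all large $n$,

$$\alpha_n\le h(x;n)\le\beta_n\ \text{ for all }x,\qquad\text{where }\beta_n\to0,\quad n\alpha_n/\ln n\to\infty.\tag{5}$$

Write $\tilde f(x)=\tilde f_{h(x;n)}(x)$ and $Kf(x)=(\phi_{h(x;n)}*f)(x)$. These functions need not integrate to one, but (3) still makes sense with $\ell_n(f)=\int\tilde f\ln Kf$.

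**Theorem 3.** *Assume (5), and assume that $g_0(x)\le C(1+|x|)^{-14}$, as holds for every finite normal mixture. If $a_{n,m}\to0$ for each $m$, then $\liminf\hat m_n\ge m_0$ a.s. If also, for each $m$, $a_{n,m}\ge(\beta_n+1/\ln n)^{1/6}$ for all large $n$, then $\hat m_n\to m_0$ a.s.*

*Proof.* Let $\|v\|^2=\int v^2(1+x^2)^3dx$. We first show that, almost surely for all large $n$,

$$\|\tilde f-Kg_0\|\le2(\ln n)^{-1/5}.\tag{6}$$

For $N=2^j$ and $n\le N$ put

$$S_{n,b}=n(\tilde f_b-g_b),\qquad T_n=\|S_{n,1}\|+\int_{j/N}^1\|\partial_bS_{n,b}\|\,db.$$

For large $j$ and $N/2<n\le N$, (5) gives $j/N\le h(x;n)\le1$. Minkowski's inequality then gives $n\|\tilde f-Kg_0\|\le T_n$.

A change of variables shows that $\|\partial_b\phi_b(\cdot-y)\|\le Cb^{-3/2}(1+|y|)^3$ for $b\le1$, and $\|\phi_1(\cdot-y)\|\le C(1+|y|)^3$. Centered i.i.d. vectors in a Hilbert space satisfy $E\|\sum_{i\le N}\xi_i\|^4\le3N^2E\|\xi_1\|^4$, because terms with an unrepeated index vanish on expansion. Since $E|X_1|^{12}<\infty$,

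$$(ET_N^4)^{1/4}\le C\sqrt N\Big(1+\int_{j/N}^1b^{-3/2}db\Big)\le CNj^{-1/2}.$$

The sequence $(T_n)_{n\le N}$ is a nonnegative submartingale, so Doob's inequality gives $P\{\max_{n\le N}T_n>Nj^{-1/5}\}\le Cj^{-6/5}$. This is summable in $j$, and (6) follows.

Next, $Kg_0\to g_0$ at Lebesgue points. The inequality $1+|x|\le(1+|x-y|)(1+|y|)$ gives $Kg_0\le C(1+|x|)^{-14}$. Dominated convergence and (6) therefore yield $\tilde f\to g_0$ in $L^1$. The proof of Lemma 3 now applies with $Y_n\sim\tilde f/\int\tilde f$ and with $K$ in place of convolution. The only other change is that $\varepsilon_n^2$ in (4) is divided by $\int\tilde f$, which tends to one. This proves the first assertion.

Finally let $m_0<\infty$, and let $f\in\mathscr F_{m_0+1}$ have means $\mu_t$ and standard deviations $\sigma_t$. For large $n$ put $\beta=\beta_n$ and

$$\delta=(\beta+1/\ln n)^{1/5},\qquad v=\ln(\delta+Kf/Kg_0),\qquad B=\{x:\min_t|x-\mu_t|\ge\sqrt\beta\}.$$

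By (1) and (2),

$$\ln\delta\le v\le C(1+x^2)+\sum_t\ln^+(1/|x-\mu_t|),$$

so $\int v^2(1+x^2)^{-3}\le C\ln^2\delta$. Since $B^c$ has measure at most $C\sqrt\beta$, (6) gives $\|\tilde f-1_BKg_0\|\le C\delta$. The Cauchy–Schwarz inequality and $\ln y\le y-1$ now yield

$$\ell_n(f)-\ell_n(g_0)\le\int\tilde fv\le C\delta|\ln\delta|+\int_BKf-(1-\delta)\int_BKg_0.\tag{7}$$

For $s\le S$ we have $\phi_s\le(S/s)\phi_S$. Hence $g_0\le(1+C\beta^2)Kg_0$, and so $\int_BKg_0\ge1-C\sqrt\beta$.

To bound $Kf$ at $x\in B$, take $z=x-\mu_t$, $s^2=\sigma_t^2+h(x;n)^2$ and $S^2=\sigma_t^2+\beta^2$. If $S^2\le\beta$, then $\phi_s(z)\le\phi_S(z)$, because $s\mapsto\phi_s(z)$ increases on $(0,|z|]$. Otherwise $s^2\ge S^2-\beta^2\ge(1-\beta)S^2$. In both cases $\phi_s(z)\le(1-\beta)^{-1/2}\phi_S(z)$, so $\int_BKf\le(1-\beta)^{-1/2}$.

The right side of (7) is thus at most $C\delta|\ln\delta|$, uniformly in $f$. Consequently $\Delta_{n,m_0}\le\delta^{5/6}\le a_{n,m_0+1}$ for all large $n$. □

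## 6. Conclusions

For scalar bandwidths with $1/n\le h\to0$, the JPM estimator is strongly consistent for every density once its vanishing thresholds are at least $21m\ln n/n$. The proof needs no moment condition and no restriction on the parameter space. When $h=n^{-\gamma}$ with $0<\gamma\le1$, Lemma 2 and Theorem 2 show that the gain from the first superfluous component has exact order $\ln n/n$. A threshold condition of this order is then unavoidable.

We have not tried to optimize the constant 21. For location-dependent bandwidths, we do not claim that either the threshold or the tail condition in Theorem 3 is sharp.
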